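# WAFER: Water-Filling Is the Optimal Reference for Schrödinger Bridges with Network Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A bridge model for restoration needs a reference process. For Gaussian signals, Fallah and Yang proved that the best noise spectrum is matched to the posterior spectrum, and that the choice stops mattering as the number of steps grows. On real images, they found that white noise beats matched noise.

We solve the design problem in a non-Gaussian model with a nonlinear drift. The signal has independent patches with an arbitrary finitely supported law, the sensor is diagonal in a random basis, and the drift is a network of any fixed depth and width. We compute the best attainable variational loss of every Gaussian reference, up to a common constant. A single reference, which water-fills the sensor's signal-to-noise spectrum, is optimal for every prior, and no other reference has this property. The loss is also nondecreasing as the color moves from white to matched.

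For finely quantized pixels, white noise loses nothing, while a color costs half the logarithm of its arithmetic-to-geometric mean ratio per pixel, up to a bounded term. The inversion reaches the samples as well. We give a model in which white noise recovers the posterior in Wasserstein distance, while matched noise does not for any memoryless network with bounded noise predictions on a fine grid.

## 1 Introduction

A bridge model restores a signal by moving from the observation to a clean sample along the conditional bridges of a *reference process* [2]. The designer decides how much noise each frequency receives and when it is removed.

The PRISM theory of Fallah and Yang [1] answers this question for Gaussian signals. With the exact drift and unlimited steps, all references are equivalent. They call this the invisibility principle. With finitely many steps, the best color is matched to the posterior spectrum $P$.

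Their image experiments gave the opposite ranking. Along the colors $P^\theta$, FID at 50 steps rose steadily from white ($\theta=0$) to matched ($\theta=1$), and longer training widened the gap. They attributed the inversion to non-Gaussian statistics, and left both non-Gaussian signals and nonlinear networks open.

We treat the two together. A network applies the prior in the pixel basis and the likelihood in the mode basis. If the total noise is white, it can denoise in the pixel basis alone. If the noise is colored, it must reconcile the two bases by iteration, and the iteration can stall far from the Bayes denoiser. A good reference should therefore remove the sensor's color as early as possible. The reference that does so gives mode $k$ the total precision

$$\lambda_k(w)=\max\{h_k^2/N_k,\ w\},\tag{1}$$

where $h_k$ is the transfer function, $N_k$ is the observation noise, and the water level $w$ rises during sampling. The matched reference instead preserves the sensor's color to the end.

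**Contributions.**

1. **An exact objective (§3.2).** With unlimited steps and data, the loss of the best network depends on the reference only through the jumps of one scalar fixed point.
2. **The optimal reference (§3.3).** Water-filling minimizes this loss for every prior and every sensor, among commuting and noncommuting references. It is the only reference that is optimal for all priors. White noise is never worse than matched noise.
3. **The price of color (§3.4).** For quantized pixels we evaluate the loss of every static color up to a bounded term. The loss of the matched reference can be arbitrarily large while that of white noise is zero.
4. **An inversion in the samples (§3.5).** Invisibility fails for the output law, by a lower bound that does not depend on how the network is trained.

The model idealizes in two ways. Its mode basis is random rather than Fourier, and the size of the network is fixed as the dimension grows. It reproduces the ranking observed in [1], but we do not claim to have identified the cause on FFHQ.

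## 2 Related Work

**Reference and schedule design.** The continuous-time variational loss does not depend on a scalar schedule [3]. Matrix-valued schedules have been learned [4] and analyzed for sampling error [5], and bridge schedules have been studied for Gaussian mixtures [6]. PRISM shows that per-mode learning is color-blind unless a penalty breaks scale symmetry. The dependence found here needs no penalty and persists with infinite data.

**Phase transitions along the denoising path.** Ghio, Dandi, Krzakala and Zdeborová [7] argued that a first-order transition along the path obstructs diffusion sampling, and compared white noise with erasures in several spin glasses. This is the closest idea to ours. We compute the cost of such transitions and minimize it over references.

Samplers with message-passing drifts originate in [8]. For i.i.d. Gaussian designs, Montanari and Wu [9] prove Wasserstein guarantees at large sampling ratios, and note that the observation process can be designed. Cui, Yu and Liu [10] prove normalized KL guarantees up to the AMP threshold. Our auxiliary Proposition 1 follows the local-convexity strategy of [8, 9, 11]. To our knowledge, no earlier work identifies an optimal reference for computationally limited drifts.

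**Message passing and area theorems.** Our best drift is vector, or orthogonal, approximate message passing [12, 13], and Lemma 2 uses the covariance structure found in [14]. Optimality of message passing among first-order methods was proved for related models in [15, 16]. The area calculation is a Maxwell construction [17] for the replica potential, which [18] shows to be exact at high temperature. We prove the versions of these tools that we need.

**Flattening the noise.** Combining an anisotropic Gaussian with a complementary one is a known device in lattice sampling [19] and in spin systems [20]. A mode-by-mode switch at the level (1) appears in the SNIPS restoration algorithm [21]. Our contribution is the proof that this schedule is optimal.

## 3 WAFER: Reference Design with a Network Drift

### 3.1 A Solvable Non-Gaussian Model

**Signal and sensor.** Fix $K$ and let $d\to\infty$ through multiples of $K$. Vectors in $\mathbb R^d$ are cut into blocks of length $K$. A $K\times K$ matrix acts on every block, and $\langle\cdot\rangle$ denotes its trace divided by $K$.

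The blocks of $x_0$, called patches, are i.i.d. copies of $X\sim\pi$. Here $\pi$ is any finitely supported law on $\mathbb R^K$, normalized so that $\mathbb EX=0$ and $\mathbb E|X|^2=K$. The modes are the coordinates of $Ux_0$, where $U$ is a known, independent Haar orthogonal matrix. The observation is
$$x_1=hUx_0+\mathcal N(0,N),$$
with $h\neq0$ and $N\succ0$ diagonal. Put $\Lambda_0=h^2N^{-1}$. Every mode has prior power one, so PRISM's posterior spectrum is $P=(1+\Lambda_0)^{-1}$.

**References.** Consider a Gaussian reference on mode blocks with total covariance $V$. Let $x$ be the bridge state when the accumulated covariance is $\Theta$, and set
$$Y=hN^{-1}x_1+\Theta^{-1}x-V^{-1}x_1,\qquad \Lambda=\Lambda_0+\Theta^{-1}-V^{-1}.$$
Index time by $t\in[0,\infty)$ in the sampling direction. The bridge formulas of [1] become

$$Y(t)=\Lambda(t)Ux_0+W(t),\tag{2}$$

where $W$ is an independent centered Gaussian process with independent increments and covariance $\Lambda(t)$. The initial value $Y(0)$ carries all the information in $x_1$.

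We therefore define a *reference* as a locally Lipschitz path $\Lambda(t)$ that starts at $\Lambda_0$ and is nondecreasing in the semidefinite order. Its trace must be strictly increasing and its least eigenvalue must tend to infinity. Its values need not commute.

- A *static color* $V\succ0$ is the path $\Lambda_0+tV^{-1}$. White noise is $V=I$, and the matched reference is $V=P$.
- *Water-filling* is the path $\max(\Lambda_0,w)$, with $w$ rising from the least eigenvalue of $\Lambda_0$. It belongs to PRISM's commuting family, with schedules $\rho_k=1/\bigl(1+v_k(w-h_k^2/N_k)_+\bigr)$.

**Networks.** A *network* is a finite program, independent of $d$, that operates on pixel vectors and mode vectors. An instruction does one of three things:

- multiply a pixel vector by $U$;
- multiply a mode vector by $U^\top$;
- apply a Lipschitz function, block by block, to several vectors of the same kind.

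This covers architectures that alternate spectral filters with patchwise nonlinearities, with any weights, channels and skip connections.

**Objective.** Take a grid $0=t_0<\dots<t_T=\tau$ and put $\Delta_i=\Lambda(t_{i+1})-\Lambda(t_i)$. The plug-in-mean sampler is
$$\hat Y_0=Y(0),\qquad \hat Y_{i+1}=\hat Y_i+\Delta_if_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\Delta_i).$$
The drift $f_i$ is a network that reads the states so far and predicts $Ux_0$. The output is $\hat x=U^\top\Lambda(\tau)^{-1}\hat Y_T$.

Let $I_d(t)=I(x_0;Y(t)\mid U)/d$. The divergence of the true path law from the sampler's, given $U$, has the standard form (compare [22])

$$\begin{aligned}\mathrm{KL}&=\frac12\sum_i\mathbb E\bigl|\Delta_i^{1/2}(Ux_0-f_i)\bigr|^2-d\,\bigl(I_d(\tau)-I_d(0)\bigr)\\&=\frac12\sum_i\int_{t_i}^{t_{i+1}}\mathbb E\bigl|\dot\Lambda^{1/2}\bigl(\mathbb E[Ux_0\mid U,Y(t)]-f_i\bigr)\bigr|^2dt,\end{aligned}\tag{3}$$

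with the drifts evaluated on the true path. This is the excess variational training loss. The *cost* of a reference, in nats per pixel, is
$$\mathcal E(\Lambda)=\lim_{\tau\to\infty}\ \inf_{\text{grids, networks}}\ \limsup_{d\to\infty}\ \frac{\mathrm{KL}}d .$$
The infimum is nondecreasing in $\tau$ by (3). It removes discretization error and training error, and leaves what no network can learn.

### 3.2 What Does a Reference Cost?

Observe one patch through white noise, as $sX+\mathcal N(0,sI)$. Let $M(s)$ be the minimum mean squared error per pixel, and put $R(s)=1/M(s)-s$. The function $R$ is nondecreasing, with $R(0)=1$. Define

$$g(t,s)=M(s)-\bigl\langle(\Lambda(t)+R(s))^{-1}\bigr\rangle .$$

Let $s(t)$ be the least zero of $g(t,\cdot)$. For $s\ge s(0)$, let $t(s)=\sup\{t:s(t)\le s\}$.

**Theorem 1 (Exact cost of a reference).** *For every prior, sensor and reference,*

$$\mathcal E(\Lambda)=\mathcal D(\Lambda)-\mathcal G,\qquad \mathcal D(\Lambda)=\frac12\int_{s(0)}^\infty g(t(s),s)\,R'(s)\,ds,\tag{4}$$

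*where $\mathcal G\ge0$ does not depend on the reference. The integrand is nonnegative and vanishes outside the intervals over which $s(t)$ jumps. If some reference has $\mathcal D=0$, then $\mathcal G=0$ and $\mathcal E=\mathcal D$ for all references.*

The number $s(t)$ is the signal-to-noise ratio of the best white-noise view of $x_0$ that a network can extract at time $t$. A reference is invisible as long as this number moves continuously. For a white Gaussian prior $R\equiv1$, so the integral vanishes identically. The effect therefore cannot appear in that model.

### 3.3 The Optimal Reference

**Theorem 2 (Water-filling and the order of colors).** *Fix any sensor.*

*(a) Optimality. For every prior, water-filling minimizes $\mathcal E$ over all references.*

*(b) The inversion. For every prior, the cost of the static color $P^\theta$ is nondecreasing in $\theta\ge0$. In particular,*
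$$\mathcal E(\text{water-filling})\le\mathcal E(\text{white})\le\mathcal E(\text{matched}).$$

*(c) Uniqueness. If a reference is not a time change of water-filling, then its cost is strictly larger for some prior.*

In (c), the patch size may be a multiple of $K$, with the sensor and reference repeated along the diagonal.

The optimal design needs no knowledge of the prior, not even its spectrum, and noncommuting references do not improve on it. It also differs from the anti-matched color $P^{-1}$ tested in [1]. That color drives the blind modes past the observed ones and creates a new imbalance.

### 3.4 Quantized Pixels: The Price of Color

Let $\pi_q$ have independent pixels, each uniform on $q$ equally spaced gray levels.

**Theorem 3 (Spectral flatness law).** *Fix a sensor and a static color $V$. For the prior $\pi_q$ and all sufficiently large $q$, white noise has cost zero, and*

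$$\left|\mathcal E(V)-\frac12\log\frac{\langle V\rangle}{(\det V)^{1/K}}\right|\le C_K,$$

*where $C_K$ depends only on $K$.*

For example, let $\Lambda_0=\operatorname{diag}(0,\ell)$, so that the sensor sees half of the modes. The matched reference then costs $\frac14\log(1+\ell)+O(1)$ nats per pixel. The sensor supplies at most $\frac14\log(1+\ell)$ nats per pixel. Up to a constant, matching wastes as much information as the measurement provided, whatever the number of steps.

### 3.5 Samples: Where Invisibility Fails

The results above concern the training objective. We measure sample quality by
$$\mathcal W=\frac1d\,\mathbb E\,W_2^2\bigl(\operatorname{Law}(\hat x\mid U,x_1),\ \operatorname{Law}(x_0\mid U,x_1)\bigr).$$
Call a reference *stable* if $\partial_sg<0$ at every zero of $g$.

**Proposition 1 (Stable references sample correctly).** *A stable reference has $\mathcal E=\mathcal D=0$. For every $\varepsilon>0$ and all large $\tau$, there are a uniform grid and networks reading only the current state such that $\limsup\mathrm{KL}/d\le\varepsilon$ and $\limsup\mathcal W\le\varepsilon$.*

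An unrestricted sampler could ignore its reference and simulate a better one, so a lower bound must exclude this. Write $\Lambda_i=\Lambda(t_i)$, and let
$$\hat\varepsilon_i=\Lambda_i^{-1/2}(\hat Y_i-\Lambda_if_i)$$
be the noise predicted by the network. Call a sampler *$L$-tame* if:

1. each drift reads only the current state and $Y(0)$;
2. the grid satisfies $t_{i+1}\le2t_i+1$;
3. for large $d$, the sampler's own run has $\mathbb E|\hat\varepsilon_i|^2\le L^2d$ whenever $t_i\ge1$.

The first condition is the usual bridge architecture, and the second holds on every fine grid. The exact drift on the true bridge satisfies the third with $L=1$.

**Theorem 4 (Inversion in the samples).** *For every $L\ge2$ there are $\ell,q,\tau_0$ and $c>0$ with the following property. Take the prior $\pi_q$, the sensor $\Lambda_0=\operatorname{diag}(0,\ell)$, and horizons $\tau\ge\tau_0$.*

*(a) With white noise, for every $\varepsilon>0$ some $L$-tame sampler has $\limsup\mathcal W\le\varepsilon$.*

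*(b) With the matched reference, every $L$-tame sampler has $\liminf\mathcal W\ge c$.*

The error in (b) is a fixed fraction of a gray level per pixel. The proof allows arbitrary computation, provided the drifts use only $o(d)$ products with $U$ or $U^\top$ in total. Its idea is that the matched bridge confines the output to a thin random ellipsoid. To end near a valid image, the sampler must find a lattice point in that ellipsoid.

## 4 Conclusion

Discretization and learning pull the reference in opposite directions. The first favors matching the posterior spectrum, by a margin that vanishes with the step size [1]. For non-Gaussian signals, the second favors flattening the total precision, by a margin that can persist at every step count. In our model the optimum for the second is water-filling, whatever the prior.

We have not evaluated $\mathcal G$ when every reference has $\mathcal D>0$, although it cancels from all comparisons. Fourier sensors and the joint optimum at small step counts remain open.

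## 5 Appendix

### 5.1 Overview

The proofs follow the order of the main text and use these standard facts.

| | Fact |
|---|---|
| (S1) | For a bounded input $X$ observed as $\Lambda X+\mathcal N(0,\Lambda)$, with posterior covariance $\mathsf C$, one has $dI=\frac12\operatorname{tr}(\mathbb E\mathsf C\,d\Lambda)$ and $d\,\mathbb E\mathsf C=-\mathbb E[\mathsf C\,d\Lambda\,\mathsf C]$. The Jacobian of the posterior mean is $\mathsf C$ [23, 24]. |
| (S2) | In (2), the innovations $dY-d\Lambda\,\mathbb E[Ux_0\mid U,Y(t)]$ have the law of $dW$ and are independent of $(U,x_1)$ [25]. |
| (S3) | Given finitely many adaptively chosen products with $U$ and $U^\top$, the matrix $U$ is Haar between the orthogonal complements of the vectors involved. |
| (S4) | The unit-power Gaussian channel at signal-to-noise ratio $s$ has codes with vanishing error and rate tending to $\frac12\log(1+s)$. |
| (S5) | Conditioning a Gaussian on an interval does not increase its variance. |
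| (S6) | For $n/4\le j\le n-2$, a rank-$j$ projection of a uniform unit vector in $\mathbb R^n$ lies in a given ball of radius $x$ with probability at most $(Cx)^j$. A ball of radius $x\sqrt d$ in $\mathbb R^d$ has volume at most $(Cx)^d$, and at most $(Cx)^d$ integer points if $x\ge1$. |

For the channel $a=sX+\mathcal N(0,sI)$, let $m_s(a)$ be the posterior mean and $A=\nabla m_s(a)$ the posterior covariance. Let $I_\pi(s)$ be the mutual information and $H$ the entropy of $\pi$, both per pixel. Finite support implies that $\nabla m_s$ is bounded and Lipschitz, uniformly in $s$. It also gives $I_\pi(s)\to H$ and $sM(s)\to0$ as $s\to\infty$.

Put $G_\Lambda(r)=\langle(\Lambda+r)^{-1}\rangle$ and $\sigma_\Lambda(r)=1/G_\Lambda(r)-r$. With $B=(\Lambda+r)^{-1}$, (S1) and Cauchy–Schwarz give

$$c_1:=R'(s)=\frac{\mathbb E\langle A^2\rangle}{M^2}-1\ge0,\qquad c_2:=\sigma_\Lambda'(r)=\frac{\langle B^2\rangle}{\langle B\rangle^2}-1\ge0 .$$

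The zeros of $g(t,\cdot)$ are the fixed points of $\sigma_{\Lambda(t)}\circ R$. They lie between the extreme eigenvalues $\lambda_-$ and $\lambda_+$ of $\Lambda(t)$. At a zero, with $r=R(s)$,

$$\langle B\rangle=M=\frac1{s+r},\qquad \partial_sg=M^2(c_1c_2-1).\tag{5}$$

We have $g(t,0)>0$, and $g$ is continuous and strictly increasing in $t$. Hence $s(t)$ is positive, strictly increasing, left-continuous and unbounded. Its generalized inverse $t(s)$ is continuous, and

$$s(t(s))\le s,\qquad g(t(s),\cdot)\ge0\ \text{ on }[0,s].\tag{6}$$

We write $r(t)=R(s(t))$.

### 5.2 Proofs for Section 3.2 (Exact Cost)

#### 5.2.1 The limit model

Let $Z_1,Z_2,\dots$ be independent $\mathcal N(0,I_K)$ vectors. A *pixel* probability space carries $X$ and the even $Z_j$. A *mode* probability space carries one block of $W$ and the odd $Z_j$.

Let $\mathbb H_p$ and $\mathbb H_m$ be the corresponding spaces of square-integrable $\mathbb R^K$-valued variables, with inner product $(f,f')=\mathbb E[f\cdot f']/K$ and norm $\|\cdot\|$. Let $G_p$ and $G_m$ be the closed spans of their $Z_j$, with scalar coefficients. Elements of these spans are isotropic Gaussians, and orthogonal elements are independent.

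We build orthonormal bases $(\phi_j)$ of $\mathbb H_p$ and $(\tilde\phi_j)$ of $\mathbb H_m$ in stages.

- For odd $j$, set $\tilde\phi_j=Z_j$, and let $\phi_j$ be a function of $X$ and the earlier even $Z_i$.
- For even $j$, set $\phi_j=Z_j$, and let $\tilde\phi_j$ be a function of $W$ and the earlier odd $Z_i$.

A fresh $Z_j$ is orthogonal to all earlier vectors on its side. For the other vector, fix a list containing a dense subset of the variables admissible at each stage, and orthonormalize the first admissible entry not yet in the span. Every entry is eventually reached, so both bases are complete.

Let $f\mapsto\tilde f$ be the unitary map sending $\phi_j$ to $\tilde\phi_j$. By construction,

$$f\perp G_p\iff\tilde f\in G_m,\qquad f\in G_p\iff\tilde f\perp G_m.\tag{7}$$

A network runs in this model with the unitary map in place of $U$, and with $Y(t)=\Lambda(t)\tilde X+W(t)$.

**Lemma 1 (Transfer).** *Suppose a network, given $x_0$ and finitely many values of $W$, computes $v_d$ in dimension $d$ and $v$ in the limit model. Then $\mathbb E|v_d|^2/d\to\|v\|^2$.*

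*Proof.* Draw $d/K$ independent points from each probability space, and write $f^{(d)}\in\mathbb R^d$ for the resulting values of $f$. This defines $x_0$ and $W$.

Fix $J$. Apply Gram–Schmidt to $(\phi_j^{(d)})_{j\le J}$ and to $(\tilde\phi_j^{(d)})_{j\le J}$, using a fixed rule if a residual vanishes. Let $U$ map the first frame to the second, and let it be Haar between their complements.

At each stage, one new frame vector is determined by the past. The other is uniform on the unit sphere orthogonal to the earlier vectors on its side. By (S3), $U$ is Haar and independent of $(x_0,W)$.

Both normalized Gram matrices tend to the identity by the law of large numbers. Hence, for every $f\in\mathbb H_p$,
$$d^{-1/2}|Uf^{(d)}-\tilde f^{(d)}|\le2\operatorname{dist}\bigl(f,\operatorname{span}(\phi_1,\dots,\phi_J)\bigr)+o_P(1).$$
Lipschitz instructions enlarge such errors by constant factors. So $d^{-1/2}|v_d-v^{(d)}|\le\varepsilon_J+o_P(1)$, where $\varepsilon_J\to0$. The law of $v_d$ does not depend on $J$, so $|v_d|^2/d\to\|v\|^2$ in probability. The bound $|v_d|\le C(\sqrt d+\sum_i|W(t_i)|)$ gives uniform integrability. ∎

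#### 5.2.2 The best network

Fix $t$, and abbreviate $s=s(t)$, $r=r(t)$, $M=M(s)$ and $B=(\Lambda(t)+r)^{-1}$.

**Lemma 2 (Fixed point).** *There are $z\in G_p$ and $e\perp G_p$, with $\|z\|^2=s$, $\|e\|^2=r$ and $(X,e)=-1$, such that*
$$a=sX+z,\qquad b=rX+e,\qquad m=m_s(a),\qquad u=m-X$$
*satisfy*

$$a+b=\frac mM,\qquad z+e=\frac uM,\qquad \tilde m=B(Y+\tilde b),\qquad \tilde u=B(W+\tilde e).\tag{8}$$

*Moreover, $a$ and $m$ are limits of networks with input $Y=Y(t)$.*

*Proof.* Start from $r_0=1$ and $b_0=0$. Put $s_j=\sigma_\Lambda(r_j)$, $r_{j+1}=R(s_j)$ and $B_j=(\Lambda+r_j)^{-1}$. By monotonicity, $s_j\uparrow s$ and $r_j\uparrow r$. Consider the network

$$\tilde a_j=(s_j+r_j)B_j(Y+\tilde b_j)-\tilde b_j,\qquad b_{j+1}=\frac{m_{s_j}(a_j)}{M(s_j)}-a_j.\tag{9}$$

Write $a_j=s_jX+z_j$ and $b_j=r_jX+e_j$. With $v_j=B_j(W+\tilde e_j)$ and $u_j=m_{s_j}(a_j)-X$, the recursion reads
$$\tilde z_j+\tilde e_j=(s_j+r_j)v_j,\qquad z_j+e_{j+1}=u_j/M(s_j).$$

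*Orthogonality and norms.* Suppose $e_j\perp G_p$ and $\|e_j\|^2=r_j$, as holds for $e_0=-X$. Then $\tilde e_j\in G_m$. So $v_j$ has covariance $B_j$, and its projection on $G_m$ is $\langle B_j\rangle\tilde e_j$. Since $\langle B_j\rangle=1/(s_j+r_j)$, we get $\tilde z_j\perp G_m$ and $\|z_j\|^2=s_j$.

By (7), $z_j\in G_p$. Gaussian integration by parts shows that the projection of $u_j$ on $G_p$ is $M(s_j)z_j$. Hence $e_{j+1}\perp G_p$ and $\|e_{j+1}\|^2=r_{j+1}$.

*Convergence.* We claim that $(e_i,e_j)=r_i$ and $(z_i,z_j)=s_i$ for $i\le j$, and argue by induction on $i$. First, $(e_0,e_j)=1$, because $(X,u_{j-1})=-M(s_{j-1})$.

If $(e_i,e_j)=r_i$, then $(v_i,v_j)=\langle B_j\rangle$, which gives $(z_i,z_j)=s_i$. In that case $a_i-(s_i/s_j)a_j$ is independent of $(X,a_j)$. Thus $(u_i,u_j)=M(s_j)$, which gives $(e_{i+1},e_{j+1})=r_{i+1}$.

Both sequences are therefore Cauchy, and their limits satisfy (8). ∎

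**Lemma 3 (No network does better).** *Let $f$ be a mode vector computed by a network from values $Y(t')$ with $t'\le t$. Then $f$ and $\tilde m$ are measurable for a $\sigma$-field $\mathcal M$ that contains those values and satisfies $\mathbb E[\tilde u\mid\mathcal M]=0$. Consequently, for $\Delta\succeq0$,*
$$\inf_f\|\Delta^{1/2}(f-\tilde X)\|^2=\langle\Delta B\rangle .$$

*Proof.* We maintain finite-dimensional spaces $E_p\subset G_p\ominus z$ and $E_m\subset G_m\ominus\tilde e$. Put
$$\mathcal P=\sigma(a,E_p),\qquad \mathcal M=\sigma\bigl((Y(t'))_{t'\le t},E_m\bigr).$$

The space $E_p$ is independent of $(X,z)$, so $\mathbb E[u\mid\mathcal P]=0$. The Gaussian vector $W(t)+\tilde e$ is uncorrelated with $E_m$. Its covariance with $Y(t')$ is $\Lambda(t')+(X,e)\Lambda(t')=0$. Hence $\mathbb E[\tilde u\mid\mathcal M]=0$.

The invariant is as follows. Every computed vector, and every element of $E_p$ or $E_m$, is $\mathcal P$-measurable in its pixel form and $\mathcal M$-measurable in its mode form.

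Start with $E_p=0$ and $E_m=\mathbb R\tilde b$. This is allowed because $b\perp G_p$ and $(b,e)=0$. By (8), both $a$ and $b$ have the required property. An input or a blockwise instruction produces a vector that is measurable on one side. We enlarge the spaces to make it measurable on the other.

*Pixel to mode.* Let $v$ be $\mathcal P$-measurable. Its projection on $G_p$ lies in $\mathbb Rz+E_p$. So $v=\alpha a+k+v'$, where $k\in E_p$ and $v'\perp G_p$ is $\mathcal P$-measurable. Then $v'$ is orthogonal to $u$ and $z$, hence to $e$. By (7), $\tilde v'\in G_m\ominus\tilde e$, and we add it to $E_m$.

*Mode to pixel.* Let $\tilde v$ be $\mathcal M$-measurable. Its projection on $G_m$ lies in $\mathbb R\tilde X+E_m$, and the projection of $\tilde a$ is $s\tilde X$. So $\tilde v=\alpha\tilde a+\tilde k+\tilde v'$, where $\tilde k\in E_m$ and $\tilde v'\perp G_m$ is $\mathcal M$-measurable. Then $v'$ is orthogonal to $u$ and $e$, hence to $z$. By (7), $v'\in G_p\ominus z$, and we add it to $E_p$.

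This proves the first claim. Since $\tilde u$ has covariance $B$,
$$\|\Delta^{1/2}(f-\tilde X)\|^2=\langle\Delta B\rangle+\|\Delta^{1/2}(f-\tilde m)\|^2.$$
Lemma 2 makes the last term arbitrarily small. ∎

#### 5.2.3 An upper bound on the sensor's information

**Lemma 4.** *For every $r>0$,*
$$I_d(0)\le I_\pi(\sigma_{\Lambda_0}(r))+\tfrac12\log G_{\Lambda_0}(r)+\tfrac12\langle\log(\Lambda_0+r)\rangle+O(d^{-1/2}).$$

*Proof.* For $l\in[0,\|\Lambda_0\|]^d$ and $\delta\ge0$, observe mode $i$ with precision $l_i+\delta$. Let $\mathcal I(l)$ be the mutual information given $U$. Let $\mathsf C$ be the posterior covariance of $Ux_0$, and put $e_i=\mathbb E\mathsf C_{ii}\in[0,1]$. Define
$$F(l)=2\mathcal I(l)-\sum_i\log(l_i+r),\qquad \beta_i=\frac1{l_i+r}.$$
By (S1),
$$\gamma_i:=\frac{\partial F}{\partial\beta_i}=(l_i+r)-(l_i+r)^2e_i,$$
and, for $j\ne i$,
$$\partial_{l_i}\gamma_i=\mathbb E\bigl(1-(l_i+r)\mathsf C_{ii}\bigr)^2\ge0,\qquad \partial_{l_i}\gamma_j=(l_j+r)^2\,\mathbb E\mathsf C_{ij}^2 .$$

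Haar invariance gives $\gamma_i=\gamma_j$ when $l_i=l_j$. So, when $l_i>l_j$,
$$\gamma_j-\gamma_i\le C\int_0^{\|\Lambda_0\|}\mathbb E\mathsf C_{ij}^2\Big|_{l_i=x}\,dx .$$

Now let $\beta$ correspond to $\Lambda_0$, and let $\bar\beta=G_{\Lambda_0}(r)$ be its mean. Move along the segment from the constant vector $\bar\beta$ to $\beta$. This preserves the order of the coordinates. The derivative of $F$ along the segment is
$$\sum_i(\beta_i-\bar\beta)\gamma_i=\frac1d\sum_{\beta_i<\beta_j}(\beta_j-\beta_i)(\gamma_j-\gamma_i)\le\frac Cd\sum_i\int_0^{\|\Lambda_0\|}\sum_j\mathbb E\mathsf C_{ij}^2\Big|_{l_i=x}dx .$$

The inner sum equals $-\partial_\delta e_i$. Its average over $\delta\in[0,d^{-1/2}]$ is at most $\sqrt d$. So the averaged $F$ increases by at most $C\sqrt d$ along the segment.

Setting $\delta=0$ changes $F$ by at most $\sqrt d$. At the constant end the noise is white, and $\mathcal I=d\,I_\pi(\sigma_{\Lambda_0}(r))$. Dividing by $2d$ proves the claim. ∎

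#### 5.2.4 Proof of Theorem 1

**Step 1 (the loss is an area).** The first line of (3) follows by inserting the Gaussian law of each increment given $x_0$ into the likelihood ratio. The second follows from (S1) and orthogonality of conditional expectations.

By Lemmas 1 and 3, the best limiting value of the $i$th squared-error term, per pixel, is $\frac12\langle\Delta_i(\Lambda(t_i)+r(t_i))^{-1}\rangle$. The matrix $(\Lambda(t)+r(t))^{-1}$ is nonincreasing in $t$. So the infimum over grids is approached as the mesh tends to zero, and it equals
$$\mathcal A(\tau)=\frac12\int_0^\tau\bigl\langle\dot\Lambda(t)\,(\Lambda(t)+r(t))^{-1}\bigr\rangle\,dt .$$
Since $I_\pi(\lambda_-(\tau))\le I_d(\tau)\le H$, we obtain

$$\mathcal E=\mathcal A(\infty)-H+\limsup_dI_d(0).\tag{10}$$

**Step 2 (a potential).** Put
$$\Psi(t,s)=I_\pi(s)+\tfrac12\log M(s)+\tfrac12\bigl\langle\log(\Lambda(t)+R(s))\bigr\rangle .$$
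Using $I_\pi'=M/2$ and $M=1/(s+R)$, we find
$$\partial_t\Psi=\tfrac12\langle\dot\Lambda(\Lambda+R)^{-1}\rangle,\qquad \partial_s\Psi=-\tfrac12\,gR'.$$
Integrate along the monotone curve $(t(s),s)$, which is Lipschitz in the parameter $t+s$:

$$\mathcal A(\tau)=\Psi(\tau,s(\tau))-\Psi(0,s(0))+\frac12\int_{s(0)}^{s(\tau)}g(t(s),s)R'(s)\,ds.\tag{11}$$

As $\tau\to\infty$, (5) gives $\langle r(\Lambda+r)^{-1}\rangle=1-sM\to1$. Hence $\|\Lambda\|/r\to0$ and $rM\to1$, so $\Psi(\tau,s(\tau))\to H$. Equations (10) and (11) now give (4), with
$$\mathcal G=\Psi(0,s(0))-\limsup_dI_d(0).$$

**Step 3 (signs).** Lemma 4 with $r=r(0)$ gives $\mathcal G\ge0$. The integrand is nonnegative by (6), and it vanishes on the range of $s(\cdot)$. If some reference has $\mathcal D=0$, then its cost $-\mathcal G$ is nonnegative, so $\mathcal G=0$. ∎

### 5.3 Proofs for Section 3.3 (Optimality)

Let $\Lambda$ and $\Lambda'$ have ordered eigenvalues $\lambda_k$ and $\lambda_k'$. Call $\Lambda$ *flatter* than $\Lambda'$ if, for some $c\ge0$,
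$$\lambda_k'<\lambda_k\ \Rightarrow\ \lambda_k\le c,\qquad \lambda_k'>\lambda_k\ \Rightarrow\ \lambda_k\ge c .$$

**Lemma 5 (Single crossing).** *Suppose $\Lambda$ is flatter than $\Lambda'$ and $G_{\Lambda'}(r_0)\le G_\Lambda(r_0)$. Then $G_{\Lambda'}(r)\le G_\Lambda(r)$ for all $r>r_0$, strictly unless the spectra coincide.*

*Proof.* We have
$$(c+r)^2\bigl(G_\Lambda(r)-G_{\Lambda'}(r)\bigr)=\frac1K\sum_k\int_{\lambda_k}^{\lambda_k'}\Bigl(\frac{c+r}{x+r}\Bigr)^2dx .$$
The integrand increases with $r$ for $x>c$ and decreases for $x<c$. Positively oriented intervals lie above $c$, and negatively oriented ones lie below. So every nonzero term is strictly increasing in $r$. ∎

**Proof of Theorem 2.** Suppose every value of a reference $\Lambda$ is flatter than every value of a reference $\Lambda'$. We compare their integrands in (4), using primes for quantities attached to $\Lambda'$.

Fix $s\ge s(0)$. Let $t=t(s)$, $t'=t'(s)$ and $s_*=s(t)\le s$. By (6),
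$$G_{\Lambda'(t')}(R(s_*))\le M(s_*)=G_{\Lambda(t)}(R(s_*)).$$
Since $R(s)\ge R(s_*)$, Lemma 5 gives the same inequality between the two functions $G$ at $R(s)$. That is, $g'(t',s)\ge g(t,s)$. Hence $\mathcal E(\Lambda')\ge\mathcal E(\Lambda)$.

**(a)** Let $\Lambda=\max(\Lambda_0,w)$ and $\Lambda'\succeq\Lambda_0$. Every $\lambda_k$ is at least $w$. By the min–max principle, $\lambda'_k$ is at least the $k$th eigenvalue $\lambda_{0,k}$ of $\Lambda_0$. So $\lambda_k'<\lambda_k$ forces $\lambda_k=w$. Thus $\Lambda$ is flatter, with $c=w$.

**(b)** Let $0\le\theta<\theta'$. The eigenvalues $\lambda_k=\lambda_{0,k}+t(1+\lambda_{0,k})^\theta$ increase with $\lambda_{0,k}$, and so do the $\lambda'_k$. The difference $\lambda_k'-\lambda_k$ has the sign of $t'(1+\lambda_{0,k})^{\theta'-\theta}-t$. It changes sign at most once, from negative to positive, so a suitable $c$ exists.

**(c)** Choose $t'$ such that $\Lambda'(t')$ is not of the form $\max(\Lambda_0,w)$. Its spectrum is then not of that form either. Indeed, suppose the spectra agreed. A top eigenvector of $\Lambda_0$ with eigenvalue above $w$ would maximize the Rayleigh quotient of $\Lambda'(t')$, and so be a common eigenvector. Removing such vectors one at a time would leave $wI$, and the matrices would agree.

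Define $s_c$ and a water-filling time $t$ by
$$G_{\Lambda'(t')}(1)=G_{\Lambda(t)}(1)=\frac1{1+s_c}.$$
Lemma 5 gives

$$\langle\log(1+\Lambda'(t'))\rangle-\langle\log(1+\Lambda(t))\rangle=\int_1^\infty\bigl(G_{\Lambda(t)}-G_{\Lambda'(t')}\bigr)\,dr>0.\tag{12}$$

Take priors uniform on the codes of (S4) at $s_c$, centered and rescaled to unit power. Both $H$ and $I_\pi(s_c)$ tend to $\frac12\log(1+s_c)$. The function $M$ is nonincreasing and at most $1/(1+s)$. As in [26], (S1) therefore gives
$$M(s)\to\frac1{1+s}\quad(s<s_c),\qquad \int_{s_c}^\infty M\to0 .$$
Thus $R\to1$ below $s_c$, and $R\to\infty$ above it.

Consider either reference at a given time. If $\sigma_\Lambda(1)<s_c$, then $g$ is eventually negative at a fixed point between these two numbers, so $r\to1$. If $\sigma_\Lambda(1)>s_c$, then $r\ge R(\sigma_\Lambda(1))\to\infty$.

By Fatou's lemma,
$$\liminf\mathcal A'(\infty)\ge\tfrac12\langle\log(1+\Lambda'(t'))-\log(1+\Lambda_0)\rangle .$$
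For water-filling, use dominated convergence up to a level $w>\max(s_c,\|\Lambda_0\|)$. Beyond that level $\Lambda$ is scalar, and the remaining area is $\frac12\int_w^\infty M\to0$. Hence
$$\mathcal A(\infty)\to\tfrac12\langle\log(1+\Lambda(t))-\log(1+\Lambda_0)\rangle .$$
Now (10) and (12) give the strict inequality for long enough codes. ∎

### 5.4 Proofs for Section 3.4 (Quantized Pixels)

Let $\eta=\sqrt{12/(q^2-1)}$ be the spacing of the gray levels $x_-,\dots,x_+$.

**Lemma 6.** *Let $\nu$ have weights proportional to $e^{-s(x-y)^2/2}$ on the gray levels. Let $\bar\nu$ be $\mathcal N(y,1/s)$ conditioned on $[x_-,x_++\eta)$. Their standard deviations differ by at most $\eta$.*

*Proof.* The law $\bar\nu$ is a mixture of the analogous laws $\nu_\delta$ on the levels shifted by $\delta\in[0,\eta)$. Translated by $-\delta$, the law $\nu_\delta$ has a decreasing likelihood ratio against $\nu$. Translated by $\eta-\delta$, it has an increasing one. So $\bar\nu$ lies stochastically between the translates of $\nu$ by $\pm\eta$, and the quantile coupling moves no point by more than $\eta$. ∎

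**Proof of Theorem 3.**

**Step 1 (bounded spread is stable).** By Lemma 6 and (S5), every posterior pixel variance is at most $(s^{-1/2}+\eta)^2$. At a zero of $g$, this gives the first bound below:

$$c_1\le\frac rs+\Bigl(\frac{2\eta}{\sqrt s}+\eta^2\Bigr)(s+r),\qquad c_2\le\frac{s-\lambda_-}{\lambda_-+r}\cdot\frac{\lambda_+-s}{\lambda_++r}.\tag{13}$$

The second bound is the inequality $\text{variance}\le(\max-\text{mean})(\text{mean}-\min)$, applied to the eigenvalues of $B$.

Suppose $\lambda_+-\lambda_-\le\omega$. Since $r\ge1$, we have
$$s-\lambda_-\le\min(s,\omega),\qquad \frac{s+r}{\lambda_-+r}\le1+\omega,\qquad \frac{\lambda_+-s}{\lambda_++r}\le\frac\omega{1+\omega}.$$
Therefore

$$c_1c_2\le\frac\omega{1+\omega}+\omega\bigl(2\eta\sqrt\omega+\eta^2\omega\bigr)<1\quad\text{for large }q.\tag{14}$$

White noise keeps the spread constant, so it is stable by (5).

By (6), a zero $s(t(s))$ with negative slope must equal $s$. So white noise has $\mathcal D=0$, and Theorem 1 gives $\mathcal E=\mathcal D$ for all references.

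**Step 2 (no jump before the levels become visible).** Let $s_1\le s\le\bar s:=\kappa/\eta^2$, with $\kappa\le1$. A pixel observed with noise variance $1/s$ falls at least $s^{-1/4}$ inside $[x_-,x_+]$ with probability tending to one as $s_1\to\infty$, uniformly in $q$. Lemma 6 then gives
$$sM(s)\ge1-2\sqrt\kappa-o_{s_1\to\infty}(1).$$
By (13), we can choose $s_1$ and $\kappa$, depending only on $K$, so that $R(s)\le s/(4K)$ and $c_1<1/K$ on this range. Since $\|B\|\le K\langle B\rangle$, we always have $c_2\le K-1$. So zeros in $[s_1,\bar s]$ have negative slope.

A zero with $s\le s_1$ has $t/\|V\|\le\lambda_-\le s_1$. Its spread is bounded independently of $q$, so (14) applies.

Thus, for large $q$, the integrand in (4) vanishes up to $\bar s$, and $s(\bar t)=\bar s$ at $\bar t=t(\bar s)$. By (11),

$$\mathcal D=\bigl[\Psi(\bar t,\bar s)-I_\pi(\bar s)\bigr]-\bigl[H-I_\pi(\bar s)\bigr]+\bigl[\mathcal A(\infty)-\mathcal A(\bar t)\bigr].\tag{15}$$

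**Step 3 (the main term).** At $\bar t$, (5) gives $\lambda_-+r\ge\bar s/K$, so $r\le\lambda_-$. Also $\bar t\to\infty$ with $q$. Hence, for large $q$,
$$\bar tV^{-1}\preceq\Lambda(\bar t)+r\preceq3\bar tV^{-1}.$$
The first bracket in (15) equals $\frac12\log\langle B\rangle-\frac12\langle\log B\rangle$. It is therefore within $\frac12\log3$ of $\frac12\log\langle V\rangle-\frac12\langle\log V\rangle$. The same bounds give $\bar s\le3\bar t/\langle V\rangle$.

**Step 4 (the remainders).** Rounding to the nearest level shows that
$$sM(s)\le\psi(s\eta^2),\qquad \psi(x)=4\,\mathbb E[Z^2;\,4Z^2\ge x],\quad Z\sim\mathcal N(0,1).$$
The second bracket in (15) equals $\frac12\int_{\bar s}^\infty M$. In the third, the integrand satisfies
$$\langle V^{-1}B\rangle\le\frac{\langle\Lambda B\rangle}t=\frac{s(t)M(s(t))}t,\qquad s(t)\ge\sigma_{\Lambda(t)}(0)\ge\frac t{\langle V\rangle}.$$
Both brackets therefore lie between $0$ and $\frac12\int_{\kappa/3}^\infty\psi(x)\,dx/x$. This bound is finite and depends only on $K$. ∎

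### 5.5 Proofs for Section 3.5 (Samples)

#### 5.5.1 Proof of Proposition 1

Stability and (6) give $s(t(s))=s$. So $s(t)$ is continuous and $\mathcal E=\mathcal D=0$. Fix $\tau$. Constants below are uniform in $t\le\tau$, and the notation is that of Lemma 2.

**Step 1 (local monotonicity).** For $\delta\in\mathbb H_p$, put $w=m_s(a+\delta)-m$. We claim that, for small enough $\|\delta\|$,

$$Q:=(\delta,w)+(\tilde w,(\Lambda-s)\tilde w)\ge c\,(\delta,w).\tag{16}$$

Since $(\delta,w)\le Q+C\|w\|^2$, it suffices to prove $Q\ge c\|w\|^2$.

Write $w=\bar A\delta$, where $\bar A=\int_0^1\nabla m_s(a+x\delta)\,dx$. This matrix is bounded and positive semidefinite, and $\|\bar A-A\|_{L^2}\le C\|\delta\|$.

Put $\zeta=e-ru$. The vectors $u$ and $\zeta$ are orthogonal and span the same plane as $z$ and $e$. By (7), there is an orthogonal decomposition
$$w=\gamma+\nu+\alpha u+\beta\zeta,\qquad \gamma\in G_p\ominus z,\quad \tilde\nu\in G_m\ominus\tilde e .$$

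Here $\gamma$ is independent of $(X,z)$, and $(u,Au)=(1+c_1)M^2$. The Gaussians $\tilde\nu,\tilde u,\tilde\zeta$ are independent. The last two have covariances $B$ and $r(I-rB)$. So
$$(\tilde u,B\tilde u)=(1+c_2)M^2,\qquad (\tilde\zeta,B\tilde\zeta)\le M\|\zeta\|^2.$$

Define
$$\phi=\frac1M\Bigl(\gamma+\frac{\alpha u}{1+c_1}\Bigr),\qquad \chi=\frac1M\Bigl(\tilde\nu+\beta\tilde\zeta+\frac{\alpha\tilde u}{1+c_2}\Bigr).$$
Complete two squares:
$$(\delta,w)=2(w,\phi)-(\phi,\bar A\phi)+\|\bar A^{1/2}(\delta-\phi)\|^2,$$
$$(\tilde w,B^{-1}\tilde w)=2(\tilde w,\chi)-(\chi,B\chi)+\|B^{-1/2}(\tilde w-B\chi)\|^2 .$$

We have $\|\phi\|_{L^4}\le C\|w\|$, since $\gamma$ is Gaussian and $u$ is bounded. Using $\Lambda-s=B^{-1}-1/M$, we obtain
$$Q\ge\mu\alpha^2+c\|w-\bar A\phi\|^2+c\|\tilde w-B\chi\|^2-C\|\delta\|\,\|w\|^2,$$
where
$$\mu=\frac1{1+c_1}+\frac1{1+c_2}-1 .$$
Stability means $c_1c_2<1$, so $\mu$ is bounded away from zero on $[0,\tau]$.

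If the claim failed, there would be a sequence with $\|\delta\|\to0$, $w\ne0$ and $Q\le o(\|w\|^2)$. Up to errors $o(\|w\|)$, we would have $\alpha=0$ and $w=A\gamma/M$. Since $A\gamma\perp\zeta$, this gives $\beta=0$, and then $\tilde w=B\tilde\nu/M$. Up to $o(\|w\|^2)$,
$$\|w\|^2=(1+c_1)\|\gamma\|^2=(1+c_2)\|\nu\|^2=\|\gamma\|^2+\|\nu\|^2 .$$
These equalities force $\mu\to0$, a contradiction.

**Step 2 (a robust drift).** By (8), $\tilde a+(\Lambda-s)\tilde m=Y$. Given a perturbed input $Y'=Y+y$, iterate
$$\tilde a'\leftarrow\tilde a'-\kappa\bigl(\tilde a'+(\Lambda-s)\widetilde{m_s(a')}-Y'\bigr).$$
The error $\delta=a'-a$ obeys $\tilde\delta^+=(1-\kappa)\tilde\delta+\kappa(y-(\Lambda-s)\tilde w)$.

Let $D(\delta)=\int_0^1(\delta,m_s(a+x\delta)-m)\,dx$. This is the Bregman divergence of the patch log-partition function, and its gradient is $w$. We have $0\le D\le(\delta,w)\le C\|\delta\|^2$ and $\|w\|^2\le C(\delta,w)$. While (16) holds,
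$$D^+\le D-c\kappa(\delta,w)+C\kappa\|y\|^2+C\kappa^2\|\delta\|^2,$$
$$\|\delta^+\|^2\le(1-\kappa)\|\delta\|^2+C\kappa\bigl((\delta,w)+\|y\|^2\bigr).$$

Choose $c_0$ small, and then $\kappa$ small. The function $F=D+c_0\|\delta\|^2$ satisfies
$$F^+\le(1-c\kappa)F+C\kappa\|y\|^2 .$$
If $y$ and the initial error are small, all iterates stay in the region where (16) holds.

Initialize with a fixed number of steps of (9). One number works for all $t\le\tau$, because $s_j(t)\uparrow s(t)$ uniformly by Dini's theorem. We conclude that there are $C,\delta_0>0$ such that, for every $\varepsilon'>0$, some networks $f_t$ satisfy

$$\|f_t(Y')-\tilde m_t\|\le C\|Y'-Y(t)\|+\varepsilon'\quad\text{whenever }\|Y'-Y(t)\|\le\delta_0.\tag{17}$$

Here $m_t$ is the vector $m$ of Lemma 2 at time $t$.

**Step 3 (coupling).** By Lemma 3, $\|m_t-m_{t'}\|^2=M(s(t'))-M(s(t))$ for $t'\le t$. So $t\mapsto m_t$ is continuous.

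Let $\mathsf S$ be the sampler with the drifts (17) on a uniform grid, viewed as a network with inputs $Y(0)$ and $(\xi_i)$. Take a second scheme of the same kind, finer and more accurate. Let $f^\circ_t$ be its piecewise constant drift on the true path, and set
$$\xi_i^\circ=Y(t_{i+1})-Y(t_i)-\int_{t_i}^{t_{i+1}}\dot\Lambda f^\circ_t\,dt .$$

Drive $\mathsf S$ with $\xi^\circ$ in the limit model. By (17), the errors $e_i=\|\hat Y_i-Y(t_i)\|$ satisfy
$$e_{i+1}\le e_i+\frac CT\bigl(e_i+\varepsilon'+o_{T\to\infty}(1)\bigr)$$
as long as $e_i\le\delta_0$. Fix $T$ large and $\varepsilon'$ small. Then all $e_i$ are as small as we wish, uniformly in the second scheme. Lemma 1 transfers this to large $d$.

In dimension $d$, let $\xi_i$ be the true innovations. By (3), $\mathbb E|\xi_i-\xi_i^\circ|^2\le C\,\mathrm{KL}^\circ$, where $\mathrm{KL}^\circ$ is the loss of the second scheme. Refining that scheme makes its loss approach the infimum, which is zero. The Lipschitz constant of $\mathsf S$ depends on neither $d$ nor the second scheme. So $\mathsf S$ also tracks $Y$ when driven by $\xi$.

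By (S2), this is a run of the sampler with the correct law, coupled to $x_0$ given $(U,x_1)$. Finally,
$$\mathbb E|\Lambda(\tau)^{-1}Y(\tau)-Ux_0|^2\le d/\lambda_-(\tau),$$
which is at most $\varepsilon d/4$ for large $\tau$. The loss of $\mathsf S$ is small for the same reason as $\mathrm{KL}^\circ$. ∎

#### 5.5.2 Proof of Theorem 4

**(a)** For any $\ell$, white noise is stable for large $q$ by (14). The sampler of Proposition 1 meets the first two tameness conditions.

For the third, Lemma 3 gives
$$\Lambda^{-1/2}(Y-\Lambda\tilde m)=\mathbb E[\Lambda^{-1/2}W\mid\mathcal M],$$
which has norm at most one. The coupling in Step 3 above keeps the sampler's states and drifts arbitrarily close to $Y$ and $\tilde m$. Since $\Lambda\succeq I$ for $t\ge1$, the condition holds with $L=2$.

**(b)** In this part, constants $C$ and $c$ depend only on $L$. Let $\rho$ be small and put $1+\ell=\rho^{-4}$. Take $q$ large enough for (a), and so that $t_*:=\rho^2/\eta^2\ge1$. This implies $q\ge1/\rho$. Set $\tau_0=18t_*$.

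Measure signals in gray levels, so that valid images lie in a translate of $\mathbb Z^d$. This multiplies $\Lambda$ by $\eta^2$ and leaves $\hat\varepsilon_i$ unchanged. With $\Gamma=\operatorname{diag}(\rho^2,\rho^{-2})$, the matched reference satisfies
$$\Delta_i=\frac{t_{i+1}-t_i}{t_*}\,\Gamma,\qquad \frac t{t_*}\Gamma\preceq\Lambda(t)\preceq\frac{2t}{t_*}\Gamma\quad(t\ge1).$$
Write $|v|_\Gamma=|\Gamma^{1/2}v|$, and note that $\det\Gamma=1$. By the grid condition, there are indices with $t_{i_1}\in[t_*,3t_*]$ and $t_{i_2}\in[2t_{i_1},6t_{i_1}]$.

Suppose that $\mathcal W\le\rho^2$, in these units, for arbitrarily large $d$. We derive a contradiction.

**Step 1 (the sampler finds a lattice point).** The rescaled states $\hat y_i=\Lambda_i^{-1}\hat Y_i$ obey
$$\hat y_{i+1}=\hat y_i-\Lambda_{i+1}^{-1}\Delta_i\Lambda_i^{-1/2}\hat\varepsilon_i+\mathcal N(0,\Sigma_i),\qquad \Sigma_i=\Lambda_{i+1}^{-2}\Delta_i .$$
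Summing from $i_1$ onward, we have
$$\sum_i\Sigma_i\preceq\Gamma^{-1},\qquad \sum_i\frac{t_{i+1}-t_i}{t_{i+1}}\sqrt{\frac{t_*}{t_i}}\le C .$$
So tameness gives $\mathbb E|\hat y_T-\hat y_{i_1}|_\Gamma^2\le Cd$.

The true state $y=\Lambda_{i_2}^{-1}Y(t_{i_2})$ satisfies $\mathbb E|y-Ux_0|_\Gamma^2\le d$. Also $|v|_\Gamma\le|v|/\rho$. By the triangle inequality for Wasserstein distances, we can couple $\hat y_{i_1}$ and $y$, given $(U,Y(0))$, so that
$$\mathbb E|\hat y_{i_1}-y|_\Gamma^2\le Cd .$$

Continue the sampler from $\hat y_{i_1}$ with fresh noise. Its drifts are memoryless, so its law is unchanged. Call the resulting joint law $\mathbb P$.

Let $x'$ be the valid image nearest to the output. Then $\mathbb E|x'-\hat x|^2\le\rho^2d$. By Markov's inequality, for a suitable $C_0=C_0(L)$, the event
$$\mathcal S=\{|Ux'-y|_\Gamma\le C_0\sqrt d\}$$
has $\mathbb P(\mathcal S)\ge\frac12$.

**Step 2 (passing to a random target).** Put $p=U^\top y$ and $\Sigma=\sum_{i_1\le i<i_2}\Sigma_i\succeq c\,\Gamma^{-1}$. Define a second law $\mathbb Q$ as follows.

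1. Draw $p\sim\mathcal N(0,q^2I)$ independently of $U$, and set $y=Up$.
2. Draw $Y(0)$ from its true conditional law given $Y(t_{i_2})=\Lambda_{i_2}y$. This is a Gaussian bridge law that does not involve $U$.
3. Draw $\hat y_{i_2}\sim\mathcal N(y,\Sigma)$ and run the sampler from there.

We claim that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cd$ on these variables. Only the first and third draws contribute.

For the third, condition further on $\hat y_{i_1}$. Compare the sampler with the Gaussian walk that starts there and has step means $\Sigma_i\Sigma^{-1}(y-\hat y_{i_1})$ and covariances $\Sigma_i$. That walk ends with law $\mathcal N(y,\Sigma)$. By the chain rule and convexity, the contribution is at most
$$\sum_{i_1\le i<i_2}\mathbb E\bigl|\Delta_i^{1/2}\Lambda_i^{-1/2}\hat\varepsilon_i\bigr|^2+\mathbb E\bigl|\Sigma^{-1/2}(y-\hat y_{i_1})\bigr|^2\le Cd .$$

For the first, $\mathbb E|p|^2\le2q^2d$. So its contribution is at most $d\log q+Cd-\mathrm h(p\mid U)$, where $\mathrm h$ is differential entropy.

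Let $\varphi(|x|)$ be the spherical average of the density of $\mathcal N(0,2\Lambda_{i_2}^{-1})$. It is decreasing and integrates to one, and $\varphi(0)\le C^d$ because $\det\Gamma=1$. If $x_0'$ is an independent copy of $x_0$, Jensen's inequality gives
$$e^{-\mathrm h(p\mid U)}\le\mathbb E\,\varphi(|x_0-x_0'|)\le q^{-d}\sum_{k\in\mathbb Z^d}\varphi(|k|).$$
The terms with $|k|\le\sqrt d$ sum to at most $C^d$. For any other $k$, we have $\varphi(|k|)\le\varphi(|x|/2)$ on the unit cube around $k$, so those terms sum to at most $2^d$. This proves the claim.

Applying data processing to the indicator of $\mathcal S$, we get

$$\mathbb Q(\mathcal S)\ge e^{-Cd}.\tag{18}$$

**Step 3 (few products cannot find the point).** Under $\mathbb Q$, the point $x'$ is computed from $p$, independent randomness, and products with $U$ or $U^\top$. Append the product $U(x'-p)$, and let $J=o(d)$ be the total number of products.

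Let $F_j$ be the span of the pixel vectors in the first $j$ products. These are the inputs of $U$ and the outputs of $U^\top$. For a valid image $k$, put
$$D_j(k)=\operatorname{dist}(k-p,F_j)/\sqrt d .$$

Call $k$ *good* if $|U(k-p)|_\Gamma\le C_0\sqrt d$. Good points lie within $C_0\sqrt d/\rho$ of $p$, so we consider only points in that ball. We need two estimates.

- **Counting.** For $x\ge1$, at most $(Cx)^de^{o(d)}$ points have $D_j\le x$. To see this, cover the relevant ball in $F_j$ by $(C/\rho)^J$ balls of radius $\sqrt d$, and apply (S6).
- **Small balls.** Given the first $j$ products, a point with $D_j\ge\sqrt\rho$ is good with probability at most $C^d\rho^{d/4}e^{o(d)}$. Indeed, by (S3), $U(k-p)$ has a uniformly oriented component of length at least $\sqrt{\rho d}$ in $(UF_j)^\perp$. That space meets the span of the observed modes in dimension at least $d/2-J$. There the component must have length at most $C_0\rho\sqrt d$, and (S6) applies.

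Since $D_J(x')=0$, there is a first index $j$ with $D_j(x')<\sqrt\rho$. We bound the probability that $x'$ is good in three cases.

*Case $j=0$.* Then $p$ is within $\sqrt{\rho d}$ of one of the $q^d$ valid images. The density of $p$ is at most $q^{-d}$, so this has probability at most $(C\sqrt\rho)^d$.

*Case of a product with $U$.* The space $F_j$ is determined before the answer to product $j$ is seen. At most $C^de^{o(d)}$ points satisfy $D_j<\sqrt\rho\le D_{j-1}$, and the small-ball estimate applies to each.

*Case of a product with $U^\top$.* Points with $\sqrt\rho\le D_{j-1}\le1$ are handled by the same two estimates. For the others, note that the new direction in $F_j$, if there is one, is uniform in $F_{j-1}^\perp$. By (S6), a point with $D_{j-1}\in(x,2x]$ reaches $D_j<\sqrt\rho$ with probability at most $(C\sqrt\rho/x)^{d-J-2}$. Multiply by the count and sum over dyadic $x\in[1,C_0/\rho]$. The result is at most $(C\sqrt\rho)^de^{o(d)}$.

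Summing over $j$ gives
$$\mathbb Q(\mathcal S)\le C^d\rho^{d/4}e^{o(d)}.$$
For $\rho$ small in terms of $L$, this contradicts (18). In the original units, $\liminf\mathcal W\ge\rho^2\eta^2$. ∎
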